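# A short convergence proof for randomized coordinate descent with non-separable linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-paragraph proof of the $2R^2/k$ bound of Reddi, Hefny, Downey, Dubey and Sra for randomized block coordinate descent under linear coupling constraints. The hypotheses and the constant are unchanged. The proof compares each update with a trial step whose mean points at a minimizer. It needs no formula for the update, no Cauchy–Schwarz or Jensen inequality, and no nonlinear recurrence. The same comparison handles the asynchronous and nonsmooth methods. A second, slightly longer argument halves the constant.

## 1 INTRODUCTION

Coordinate descent (CD) methods change a few variables at a time. Since the work of Nesterov [2], choosing these variables at random has been the usual route to global complexity bounds. Coupling constraints complicate matters, because a single block may be unable to move without losing feasibility. Consider
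$$\min_x\ F(x):=f(x)+h(x)\quad\text{s.t.}\quad Ax=0, \tag{1}$$
where $f$ is convex and differentiable, $h$ is convex and separable, and $A\in\mathbb R^{m\times n}$.

Necoara, Nesterov and Glineur [3] treated a separable $f$ under a sum constraint by updating adjacent nodes of a communication graph. Reddi et al. [1] extended the method to non-separable objectives and several constraints. Their main result is the following, where $R$ is the radius of the initial sublevel set in a norm determined by the graph (see §4).

**Theorem 1** ([1, Theorem 3]). *If $h\equiv0$, randomized pairwise CD satisfies $\mathbb E[f(x^k)]-f^*\le 2R^2/k$ for all $k\ge1$.*

The proof in [1, 3] is the shortest we know of for this statement. It follows [2] and has four stages:

1. Solve the subproblem, and express the expected decrease as a squared gradient norm.
2. Bound this norm from below by Cauchy–Schwarz for a pair of dual seminorms.
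3. Apply Jensen's inequality to obtain a quadratic recurrence for the expected gap.
4. Solve the recurrence by passing to reciprocals.

We replace these stages by one substitution and one telescoping sum.

**Contributions.**

- Our main contribution is the proof of Theorem 1 in §4.1. It covers every connected graph and every positive edge distribution, and it invokes no earlier convergence result.
- We also show that the expected gaps sum to at most $R^2$, which improves the bound to $R^2/(k+1)$.
- We apply the trial-step argument to the asynchronous and nonsmooth methods of [1].

Table 1 compares the available arguments. The smooth sequential results are proved in the main text, and the two extensions in the appendix.

| Proof | Scope | Solves the subproblem | Dual-norm inequality | Jensen | Nonlinear recurrence |
|---|---|---|---|---|---|
| [1], [3] | any graph | YES | YES | YES | YES |
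| [6] | clique, one distribution | YES | × | × | × |
| [7] | abstract, with a stability constant | × | × | YES | YES |
| Ours | any graph | × | × | × | × |

*Table 1: Steps used in proofs of the $O(1/k)$ rate. The last row refers to our proof of Theorem 1.*

**Additional related work.** Frongillo and Reid [4] and Necoara and Takáč [5] study general random subspaces. The description of the graph matrix as a mean projection appears in their work.

Comparison with a trial step is standard in composite optimization [9, 10, 15], and Jiang, Park and Xu [7] use it for abstract subspace decompositions. Those analyses optimize the length of the trial step and arrive at a nonlinear recurrence. Fixing the length in advance is familiar from Frank–Wolfe methods [11]. The closest argument to ours is that of Hanzely et al. [8, Lemma 5.7 and Theorem 5.8] for a subspace Newton method. It assumes that the mean projection is a multiple of the identity, which fails on a general graph, even within the feasible subspace. We precondition the trial step by the pseudoinverse of the mean projection. This removes the assumption and produces exactly the radius of [1].

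Our sharper bound uses the distance argument of [2, 12], which also underlies the $o(1/k)$ rates of [13]. Fang, Xu and Ying [6] adapted that argument to separable objectives on a clique with one particular distribution. Distances in the inverse Laplacian norm are tracked in [16] for strongly convex problems. What we add is a bound on the total squared length of the steps in terms of $R$.

## 2 PRELIMINARIES

Split $x\in\mathbb R^n$ into blocks $x_1,\dots,x_b$, with $b\ge2$, and write $Ax=\sum_iA_ix_i$. As in [1], each $A_i$ has full row rank. The blocks are the nodes of a connected undirected graph $G=([b],E)$. Its edges carry probabilities $p_e>0$ that sum to one.

For $e=\{i,j\}$, the moves available on $e$ form the subspace
$$V_e=\{v:\ Av=0,\ \ v_r=0\text{ for }r\notin e\}.$$
Let $P_e$ be the orthogonal projection onto $V_e$. We write $B^+$ for the pseudoinverse of a matrix $B$. The set $X^*$ of minimizers is assumed nonempty.

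The smoothness hypothesis is the one used in [1, §4].

**Assumption 1.** For each edge $\{i,j\}$, the partial gradient $\nabla_{ij}f$ is $L$-Lipschitz in $(x_i,x_j)$.

Integrating $\langle\nabla f(x+sv)-\nabla f(x),v\rangle\le sL\|v\|^2$ over $s\in[0,1]$ gives
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2\qquad(v\in V_e). \tag{2}$$

## 3 ALGORITHM

Both methods below are from [1].

### 3.1 Composite Minimization

**Algorithm 1.** Start from a feasible $x^0$. For $k=0,1,\dots$, draw an edge $e_k$ independently with law $p$, and set $x^{k+1}=x^k+d^k$, where
$$d^k=\arg\min_{v\in V_{e_k}}\ \langle\nabla f(x^k),v\rangle+\tfrac L2\|v\|^2+h(x^k+v). \tag{3}$$

All iterates are feasible. When $h\equiv0$, inequality (2) and the minimality of $d^k$ give
$$f(x^{k+1})\le f(x^k)+\langle\nabla f(x^k),v\rangle+\tfrac L2\|v\|^2\qquad\text{for every }v\in V_{e_k}. \tag{4}$$
The proof of Theorem 1 uses nothing else about the update.

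### 3.2 Asynchronous Parallel Algorithm

Here $h\equiv0$, and the gradient may be up to $\tau$ iterations old:
$$d^k=-\tfrac\alpha L\,P_{e_k}\nabla f(x^{D(k)}),\qquad \max(0,k-\tau)\le D(k)\le k. \tag{5}$$
This is the consistent-read model. Conditionally on $x^0,\dots,x^k$, the edge $e_k$ has law $p$.

## 4 CONVERGENCE ANALYSIS

Define the positive semidefinite matrix
$$\mathcal K=\frac1L\sum_{e\in E}p_eP_e. \tag{6}$$

We first check that this is the matrix of [1]. That paper states its theorem in coordinates $x_i=(y_i,z_i)$, in which the constraint is $\sum_iy_i=0$. In these coordinates,
$$w^\top P_{\{i,j\}}w=\tfrac12\|w_{y_i}-w_{y_j}\|^2+\|w_{z_i}\|^2+\|w_{z_j}\|^2 .$$
Hence $\mathcal K=\operatorname{diag}(\mathcal L\otimes I,\ \mathcal D\otimes I)$, as in [1]. Here $\mathcal L$ is the Laplacian with edge weights $p_e/(2L)$, and $\mathcal D$ is diagonal with entries $\sum_{e\ni i}p_e/L$. The range of a connected Laplacian consists of the zero-sum vectors, so
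$$\operatorname{range}\mathcal K=\ker A. \tag{7}$$
Appendix C shows that (7) also holds in the original coordinates, so the change of variables is optional.

The radius of [1] is given by
$$R^2=\sup\big\{(x-x^*)^\top\mathcal K^+(x-x^*):\ Ax=0,\ f(x)\le f(x^0),\ x^*\in X^*\big\}. \tag{8}$$
In §4.1 we assume $R<\infty$, since the bounds are otherwise empty. Write $\Delta_k=\mathbb E[F(x^k)]-F^*\ge0$, where $F^*$ is the optimal value, denoted $f^*$ when $h\equiv0$.

### 4.1 Convergence results for the smooth case

**Theorem 1** (restated). *For $h\equiv0$, Algorithm 1 satisfies $\Delta_k\le 2R^2/k$ for all $k\ge1$.*

*Proof.* Taking $v=0$ in (4) shows that no iterate has value above $f(x^0)$. Condition on $x=x^{k-1}$, pick $x^*\in X^*$, and put $w=\mathcal K^+(x^*-x)$. By (7) and (8), $\mathcal Kw=x^*-x$ and $w^\top\mathcal Kw\le R^2$. For $t\ge0$, insert the trial step $v=\frac tLP_ew$ into (4) and average over the sampled edge $e$. Since $\|P_ew\|^2=w^\top P_ew$ and $f$ is convex,
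$$\begin{aligned}
\mathbb E[f(x^k)\mid x]&\le f(x)+t\langle\nabla f(x),\mathcal Kw\rangle+\tfrac{t^2}2\,w^\top\mathcal Kw\\
&\le f(x)-t\,(f(x)-f^*)+\tfrac{t^2}2R^2 .
\end{aligned}\tag{9}$$
Set $t=2/k$, subtract $f^*$, take expectations and multiply by $k^2$:
$$k^2\Delta_k\le k(k-2)\Delta_{k-1}+2R^2\le(k-1)^2\Delta_{k-1}+2R^2 .$$
Summing gives $k^2\Delta_k\le2kR^2$. ∎

**Note.** The trial step has mean $t(x^*-x)$, and its mean quadratic cost is $\frac{t^2}{2}(x^*-x)^\top\mathcal K^+(x^*-x)$. This explains why the norm in (8) appears. Since $V_e$ is a subspace, $t$ may exceed one, so $k=1$ needs no separate treatment. Minimizing (9) over $t$ would lead back to the quadratic recurrence of [1]. Keeping $t$ deterministic makes the inequality linear in the gap, so expectations pass through it directly.

The proof allows $x^*$ to be the minimizer nearest to $x$, which gives the smaller radius used in [3]. It also applies to any feasible update satisfying (4), such as exact minimization over the sampled pair.

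If we do use the formula for the update, a few more lines give a stronger conclusion.

**Theorem 2.** *For $h\equiv0$, Algorithm 1 satisfies $\sum_{k\ge0}\Delta_k\le R^2$. Consequently $\Delta_k\le R^2/(k+1)$ and $\Delta_k=o(1/k)$.*

*Proof.* The sequence $\Delta_k$ is nonincreasing. It therefore suffices to prove the first claim, and we may assume $\Delta_0>0$. Fix $x^*\in X^*$ and write $|u|^2=u^\top\mathcal K^+u$.

The update is $d^k=-P_{e_k}\nabla f(x^k)/L$. By (2), it lowers $f$ by at least $s_k:=\frac L2\|d^k\|^2$, so $\sum_ks_k\le\Delta_0$ on every run. Suppose $s_k>0$. Since $\nabla f(x^*)\perp\ker A$, inequality (2) at $x^*$ gives
$$f\big(x^*+\sqrt{\Delta_0/s_k}\;d^k\big)\le f^*+\Delta_0=f(x^0).$$
By (8), $|d^k|^2\le R^2s_k/\Delta_0$, and this also holds when $s_k=0$. Hence $\sum_k|d^k|^2\le R^2$.

Next, $\mathbb E[d^k\mid x^k]=-\mathcal K\nabla f(x^k)$. Expanding the square and using (7),
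$$\mathbb E|x^{k+1}-x^*|^2=\mathbb E|x^k-x^*|^2-2\,\mathbb E\langle\nabla f(x^k),x^k-x^*\rangle+\mathbb E|d^k|^2 .$$
By convexity, the expected inner product is at least $\Delta_k$. Summing gives $2\sum_k\Delta_k\le|x^0-x^*|^2+R^2\le2R^2$. ∎

We next apply the trial step to the asynchronous method.

**Theorem 3.** *Let $\tau\ge1$ and $0<\alpha\le1/(3\tau)$. Then the method (5) satisfies*
$$\Delta_k\le\frac{2R^2}{\alpha k+1}.$$

*Proof Sketch.* Add a weighted sum of the last $\tau$ squared steps to the gap, a device used in [14]. The resulting quantity obeys an analogue of (4), and the trial step of Theorem 1 applies. Appendix A gives the full proof.

Theorem 3 implies [1, Theorem 4]. That result gives the bound $R^2/(\mu k)$ with $0<\mu\le\alpha/2$. It requires, for some $\rho>1$,
$$\alpha<\frac{\rho-1}{\sqrt2(\tau+2)(\rho^{\tau+1}+\rho)}.$$
By Bernoulli's inequality, this forces $\alpha<1/(\sqrt2(\tau+2)^2)\le 1/(3\max\{\tau,1\})$.

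### 4.2 Nonsmooth case

Let $Ax=\sum_ix_i$, and let $G$ be a clique with uniform probabilities. Let $h$ be a sum of proper lower semicontinuous convex functions of single coordinates, with $h(x^0)<\infty$. Fix $x^*\in X^*$, and suppose $\|x-x^*\|\le R_2$ for all feasible $x$ with $F(x)\le F(x^0)$.

**Theorem 4.** *Under these assumptions, Algorithm 1 satisfies*
$$\Delta_k\le\frac{b(b-1)}{k+b(b-1)}\,\max\{LR_2^2,\ \Delta_0\}.$$

*Proof Sketch.* The trial steps must now agree in sign with $x^*-x$, as in the conformal decompositions of [15, 1]. A single formula replaces the iterative construction in [1]. Appendix B gives the full proof.

This bound has the order $b^2/k$ of [1, Theorem 6], with a different constant. Some change is necessary, because the bound printed there is at most $b^2LR^2/(2k)$ however large $\Delta_0$ is. To see this, take $b=3$, $f=\frac12\|x\|^2$, $h=c\|x\|_1$ and $x^0=(1,-1,0)$. For every $c>0$, the initial sublevel sets of $f$ and $F$ lie in the ball of radius 2. With probability $2/3$, the first step leaves an entry $\pm1$ unchanged, and feasibility then forces $\|x^1\|_1\ge2$. Thus $\Delta_1\ge4c/3$, which is unbounded in $c$.

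## 5 DISCUSSION AND FUTURE WORK

The main theorem of [1] follows from one observation: the algorithm's model value is no larger than that of a trial step aimed, on average, at a minimizer. The graph enters only through the mean cost of that step. We have not considered the stochastic-gradient method of [1]. It would be interesting to find the best constant in Theorem 2, and to decide whether that theorem has a composite analogue.

## Appendix

In Theorems 3 and 4 the parameter $t$ is confined to an interval, so we use the following form of the final summation.

**Lemma 5.** *Let $0<\theta\le1$, $C\ge0$ and $a_0\le\theta C$. Suppose $a_{k+1}\le(1-t)a_k+Ct^2/2$ for all $k\ge0$ and $t\in[0,\theta]$. Then $a_k\le2C/(k+2/\theta)$.*

*Proof.* Put $t_k=2/(k+2/\theta)\le\theta$, so that $a_0\le Ct_0$. If $a_k\le Ct_k$, then
$$a_{k+1}\le Ct_k(1-t_k/2)\le \frac{Ct_k}{1+t_k/2}=Ct_{k+1}.\qquad∎$$

### A Proof of Theorem 3

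We first bound the effect of one step on the gradient. Let $e,e'$ be edges, let $v\in V_{e'}$, and put $q=P_e(\nabla f(x+v)-\nabla f(x))$. The function $\phi(u)=f(x+u)-f(x)-\langle\nabla f(x),u\rangle$ is nonnegative and satisfies (2). Therefore
$$0\le\phi(v-q/L)\le\phi(v)-\frac{\|q\|^2}{2L}\le\frac L2\|v\|^2-\frac{\|q\|^2}{2L},$$
and so $\|q\|\le L\|v\|$.

Let $s_k=\frac L2\|d^k\|^2$, with $s_k=0$ for $k<0$, and define
$$S_k=\sum_{j=1}^\tau s_{k-j},\qquad M_k=\sum_{j=1}^\tau(\tau+1-j)s_{k-j},\qquad\Psi_k=f(x^k)-f^*+M_k .$$
Then $M_{k+1}=M_k+\tau s_k-S_k$ and $3\alpha M_k\le S_k$.

Write $e=e_k$ and $g=\nabla f(x^k)$. The error due to the delay is
$$\xi=P_e\big(g-\nabla f(x^{D(k)})\big)=P_eg+\tfrac L\alpha d^k .$$
At most $\tau$ steps separate $x^{D(k)}$ from $x^k$, so the first paragraph and Cauchy–Schwarz give $\|\xi\|^2\le2L\tau S_k$. Apply (2) and expand $\|\xi\|^2$. For every $v\in V_e$,
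$$\begin{aligned}
f(x^{k+1})-f(x^k)&\le\langle g,d^k\rangle+s_k\\
&=-\tfrac\alpha{2L}\|P_eg\|^2-\big(\tfrac1\alpha-1\big)s_k+\tfrac\alpha{2L}\|\xi\|^2\\
&\le\langle g,v\rangle+\tfrac L{2\alpha}\|v\|^2-\tau s_k+\tfrac13S_k .
\end{aligned}$$
The last line uses $\|P_eg+\frac L\alpha v\|^2\ge0$ and $\alpha\le1/(3\tau)$. Adding $M_{k+1}-M_k$ yields
$$\Psi_{k+1}\le\Psi_k-2\alpha M_k+\langle g,v\rangle+\tfrac L{2\alpha}\|v\|^2 .$$

Taking $v=0$ shows that $\Psi_k\le\Psi_0$, and hence $f(x^k)\le f(x^0)$, on every run. Now take $v=\frac tLP_e\mathcal K^+(x^*-x^k)$ and average as in (9). For $0\le t\le2\alpha$,
$$\mathbb E\Psi_{k+1}\le(1-t)\,\mathbb E\Psi_k+\frac{t^2R^2}{2\alpha}.$$
Theorem 2 gives $\Psi_0=f(x^0)-f^*\le R^2$. Lemma 5 therefore applies with $\theta=2\alpha$ and $C=R^2/\alpha$. Since $\Delta_k\le\mathbb E\Psi_k$, the theorem follows. ∎

### B Proof of Theorem 4

Let $\lambda=2/(b(b-1))$. Condition on $x=x^k$ and set
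$$\Phi(v)=\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2+h(x+v)-h(x).$$
By (2) and (3), $F(x^{k+1})\le F(x)+\Phi(v)$ for all $v\in V_{e_k}$. Moreover $\Phi(v)=\sum_{i,l}\phi_{il}(v_{il})$, where $l$ indexes the coordinates within a block and each $\phi_{il}$ is convex with $\phi_{il}(0)=0$.

Let $u=\beta(x^*-x)$ with $\beta\in[0,1]$, and write $u_{il}^\pm=\max(\pm u_{il},0)$. Feasibility gives $\sum_iu_{il}^+=\sum_iu_{il}^-=:\sigma_l$. For $e=\{i,j\}$, define $u^e\in V_e$ by
$$u^e_{il}=-u^e_{jl}=\frac{u_{il}^+u_{jl}^--u_{il}^-u_{jl}^+}{\sigma_l},$$
with the value zero when $\sigma_l=0$.

For fixed $(i,l)$, we have $u^e_{il}=\gamma_eu_{il}$ for some weights $\gamma_e\ge0$ that sum to one. Convexity gives $\phi_{il}(\gamma_eu_{il})\le\gamma_e\phi_{il}(u_{il})$, so $\sum_e\Phi(u^e)\le\Phi(u)$. Using $u^e$ as the trial step, and then the convexity of $f$ and $h$, we obtain
$$\mathbb E[F(x^{k+1})\mid x]\le F(x)+\lambda\Phi(u)\le F(x)-\lambda\beta\,(F(x)-F^*)+\tfrac12\lambda\beta^2LR_2^2 .$$
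Put $t=\lambda\beta$, take expectations, and apply Lemma 5 with $\theta=\lambda$ and $C=\max\{LR_2^2,\Delta_0\}/\lambda$. ∎

### C The General Case

We verify (7) for arbitrary blocks $A_i$ of full row rank. The inclusion $\operatorname{range}\mathcal K\subseteq\ker A$ is immediate from (6).

Conversely, suppose $\mathcal Kw=0$. Then $\sum_ep_e\|P_ew\|^2=0$, so $w\perp V_e$ for every edge $e=\{i,j\}$. Thus $w_i=A_i^\top\nu_e$ and $w_j=A_j^\top\nu_e$ for some $\nu_e\in\mathbb R^m$. Each $A_i^\top$ is injective, so adjacent edges have the same $\nu_e$. By connectivity, $w=A^\top\nu$ for a single $\nu$. Hence $\ker\mathcal K\subseteq(\ker A)^\perp$, and the symmetry of $\mathcal K$ gives (7).

Theorems 1 and 2 also allow edge-dependent constants. Use $L_e$ in (2) and (3), set $\mathcal K=\sum_ep_eP_e/L_e$, and replace $L$ by the constant of the sampled edge in both proofs.
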